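# Damped Anderson Mixing by Pairing: A Short Proof of the Accelerated Residual Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun et al. showed that damped Anderson mixing, applied to a smooth contractive Bellman operator, multiplies the first-order contraction factor by the gain of the mixing step, up to terms quadratic in earlier residuals. In this paper, we prove their theorem in three short steps. The central step writes the whole nonlinear error as a sum over pairs of stored iterates. The proof uses no normal equations, no expansion about the fixed point, and no estimate of where the mixed iterate lies. It gives an explicit remainder with the best possible constant, valid for every depth and for all mixing weights, including regularized ones.

## 1 Introduction

Value-based reinforcement learning (RL) looks for the fixed point of a Bellman operator. Plain iteration is slow when the discount factor is close to one. Anderson mixing [1] tries to speed it up by combining several past iterates, and Geist and Scherrer [2] applied it to value iteration. The main convergence theorem of Sun et al. [3, Theorem 2] quantifies the benefit of one damped mixing step.

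Earlier proofs of such bounds follow two routes. The first, due to Evans et al. [4] and used in [3], expands the residual in differences of consecutive iterates. It then bounds those differences through the normal equations of the mixing problem, written in two parametrizations. Pollock and Rebholz [5] refine this route with a QR factorization, under a linear independence hypothesis.

The second route is the shortest we know of. It linearizes at the fixed point $Q^*$, as in Toth and Kelley [6]. Ling et al. [7, proof of Theorem 3.1] carry it out for undamped mixing while keeping track of the gain, and Ouyang et al. [8, Corollary 2.14] obtain a related bound for a regularized method. Reduced to its essentials, this route has five steps:

1. Split the residual at the averaged iterate.
2. Expand the operator about $Q^*$ at every stored iterate.
3. Expand it again at the averaged iterate, and cancel the affine parts.
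4. Bound the distance from the averaged iterate to $Q^*$.
5. Convert distances into residuals.

In this paper, we replace steps 2–4 by one identity. It involves only differences between stored iterates, which contractivity controls directly. The fixed point never appears, and the averaged iterate cancels out of the estimate.

The identity itself is not new. Its algebra is Korkine's identity, familiar from Chebyshev's sum inequality [9], and Waldron [10] gave a pairwise formula of this kind for the error of linear interpolation. Step 1 is taken from the second route. Our contribution is to combine them into a proof of the Anderson bound, which to our knowledge has not been done before. The proofs are in the appendices and use no cited result.

## 2 Convergence Analysis of Damped Anderson Mixing

We first describe one mixing step, and then state the two convergence results of [3] with their original numbering. Theorem 2 is the main result, and our proof of it does not use Theorem 1.

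**Background.** For a finite Markov decision process $(\mathcal S,\mathcal A,R,p,\gamma)$, a state-action value function is a vector $Q\in\mathbb R^n$ with $n=|\mathcal S||\mathcal A|$. A Bellman operator is a map $\mathcal T:\mathbb R^n\to\mathbb R^n$. We write $\|\cdot\|$ for the sup norm and the operator norms it induces, and $\|\cdot\|_2$ for the Euclidean norm. The residuals and increments of a sequence $Q^{(k)}$ are
$$e_k=\mathcal TQ^{(k)}-Q^{(k)},\qquad \delta_k=Q^{(k)}-Q^{(k-1)}.$$

### 2.1 One Step of Anderson Mixing

Fix a depth $m\ge1$ and consider the step that produces $Q^{(k)}$. The stored iterates and their residuals, oldest first, are
$$X_i=Q^{(k-1-m+i)},\qquad r_i=\mathcal TX_i-X_i=e_{k-1-m+i},\qquad i=0,\dots,m.$$
The step uses real weights $\alpha_i=\alpha_i^{(k-1)}$ with $\sum_i\alpha_i=1$, and a damping parameter $\beta=\beta_{k-1}\in[0,1]$. With $\bar X=\sum_i\alpha_iX_i$ and $\bar r=\sum_i\alpha_ir_i$, it reads
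$$Q^{(k)}=(1-\beta)\sum_i\alpha_iX_i+\beta\sum_i\alpha_i\mathcal TX_i=\bar X+\beta\bar r. \tag{1}$$

The *least-squares weights* minimize $\|\bar r\|_2$. Comparison with $\alpha=(0,\dots,0,1)$ shows that they satisfy
$$\|\bar r\|_2\le\|e_{k-1}\|_2. \tag{2}$$

The *gain* $\theta_k$ of the step is defined by
$$\|\bar r\|=\theta_k\|e_{k-1}\|. \tag{3}$$
If $e_{k-1}=0$, read the product $\theta_k\|e_{k-1}\|$ as $\|\bar r\|$. This is the indexing used in the proof in [3, Eq. (A4)]; the definition in the main text of [3] is shifted by one. Because two norms are involved, (2) gives only $\theta_k\le\sqrt n$. We never assume $\theta_k\le1$.

### 2.2 Convergence Rate Analysis

**Assumption 1.** The operator $\mathcal T$ is $C^2$ on $\mathbb R^n$, and for all $Q,u,v$,
$$\|\mathcal T'(Q)u\|\le c_1\|u\|,\qquad \|\mathcal T''(Q)(u,v)\|\le c_2\|u\|\|v\|.$$

We use only the consequences that $\mathcal T$ is $c_1$-Lipschitz and $\mathcal T'$ is $c_2$-Lipschitz.

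**Theorem 1.** *Let Assumption 1 hold, and put $\tau_i=\sum_{l=0}^{m-i}\alpha_l$. For any weights with sum one,*
$$\|e_k\|\le\theta_k\big[(1-\beta)+c_1\beta\big]\|e_{k-1}\|+\frac{c_2}{2}\sum_{i=1}^m\Big(\|\delta_k\|+\|\delta_{k-i}\|+2\sum_{l=1}^{i-1}\|\delta_{k-l}\|\Big)|\tau_i|\,\|\delta_{k-i}\|. \tag{4}$$

This is [3, Theorem 1] with $c_2/2$ in place of $c_2$, as in [5, Eq. (3.8)]. The inner sum is printed in [3] with $\delta_{k-i}$, but the first line of Eq. (A4) there shows that $\delta_{k-l}$ is meant. Sun et al. need (4) to reach their main theorem. We include it only for completeness and prove it in Appendix B.

**Assumption 2.** For some $\gamma\in[0,1)$ and all $Q,Q'$, we have $\|\mathcal TQ-\mathcal TQ'\|\le\gamma\|Q-Q'\|$.

**Theorem 2 (main theorem).** *Let Assumptions 1 and 2 hold. For any stored iterates and any weights with sum one,*
$$\|e_k\|\le\theta_k\big[(1-\beta)+c_1\beta\big]\|e_{k-1}\|+\frac{c_2}{2(1-\gamma)^2}\sum_{0\le i<j\le m}|\alpha_i\alpha_j|\,\|r_j-r_i\|^2. \tag{5}$$
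*In particular, suppose that the weights satisfy (2), that $\sum_i|\alpha_i|\le M$, and that $|\alpha_0|\ge\mu>0$. Then*
$$\|e_k\|\le\theta_k\big[(1-\beta)+c_1\beta\big]\|e_{k-1}\|+C\sum_{j=1}^m\|e_{k-j}\|^2,\qquad C=\frac{c_2M^2(M+\sqrt n)^2}{\mu^2(1-\gamma)^2}. \tag{6}$$

The proof is in Appendix A. If the least-squares weights stay bounded and bounded away from zero, then $M$ and $\mu$ can be chosen independently of $k$. Hence (6) is the full statement of [3, Theorem 2], with an explicit constant in the $O(\cdot)$ term.

The lower bound is needed only for the oldest weight. The step involves $m+1$ residuals while the sum in (6) lists $m$, and $|\alpha_0|\ge\mu$ lets us remove the oldest one. The next result, proved in Appendix C, shows that the short proof loses nothing in the constant of (5).

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $m=1$, and use the least-squares weights.*

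*(a) With no hypothesis on the size of the weights, the last term of (5) is at most $\frac{c_2}{2(1-\gamma)^2}\|e_{k-1}\|_2\|e_{k-2}\|_2$.*

*(b) For every $c_2>0$ and $\gamma\in(0,1)$, the constant $\frac{c_2}{2(1-\gamma)^2}$ in (5) cannot be reduced. Moreover, a one-step bound of the form (6) fails if the lower bound on $|\alpha_0|$ is dropped.*

Part (a) has the form of the classical error bound for the secant method. A depth-one bound free of hypotheses on the weights, with a different remainder, appears in [5, Corollary 4.5].

## 3 Application to the Stabilized Method

### 3.1 Stable Regularization

The algorithm of [3], following [11], chooses the weights to minimize $\|\bar r\|_2^2+\kappa\sum_{i=1}^m\tau_i^2$, where $\kappa\ge0$ depends on the stored iterates. These weights generally do not solve the normal equations used in the convergence proof of [3]. They do satisfy (2), because the penalty vanishes at $\alpha=(0,\dots,0,1)$. Theorem 2 therefore applies to them without change.

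### 3.2 The MellowMax Operator

For $\omega>0$, MellowMax [12] is the function $mm_\omega(x)=\omega^{-1}\log\big(|\mathcal A|^{-1}\sum_a e^{\omega x_a}\big)$. Its Bellman operator is
$$\mathcal T_{mm}Q(s,a)=R(s,a)+\gamma\sum_{s'}p(s'\mid s,a)\,mm_\omega\big(Q(s',\cdot)\big).$$
Appendix C checks both assumptions with $c_1=\gamma$ and $c_2=\gamma\omega$. For this operator, (5) becomes
$$\|e_k\|\le\theta_k\big[1-(1-\gamma)\beta\big]\|e_{k-1}\|+\frac{\gamma\omega}{2(1-\gamma)^2}\sum_{i<j}|\alpha_i\alpha_j|\,\|r_j-r_i\|^2.$$
The constant in front of the sum does not depend on the number of states or actions.

## 4 Discussion and Conclusion

Like the theorem of [3], our bounds describe one step and do not by themselves give global convergence. The pairing argument uses a Lipschitz derivative, which Assumption 1 provides. For operators that are differentiable only at the fixed point, a setting outside [3], the analysis of [8] applies and ours does not.

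Under the hypotheses of [3], the accelerated bound follows from a splitting, a sum over pairs, and the contraction inequality. The proof of (5) works in any norm and does not depend on how the weights were chosen.

## A Proof: The Main Theorem

**Proof of Theorem 2.**

*Splitting.* Let $D=\sum_j\alpha_j(\mathcal TX_j-\mathcal T\bar X)=\bar X+\bar r-\mathcal T\bar X$. By (1),
$$e_k=\big[\mathcal T(\bar X+\beta\bar r)-\mathcal T\bar X\big]+(1-\beta)\bar r-D,\qquad\text{so}\qquad \|e_k\|\le\big[(1-\beta)+c_1\beta\big]\|\bar r\|+\|D\|. \tag{A1}$$

*Pairing.* Let $J_j=\int_0^1\mathcal T'\big((1-t)\bar X+tX_j\big)\,dt$, so that $\mathcal TX_j-\mathcal T\bar X=J_j(X_j-\bar X)$. Substitute $X_j-\bar X=\sum_i\alpha_i(X_j-X_i)$ and group the terms $(i,j)$ and $(j,i)$:
$$D=\sum_{i,j}\alpha_i\alpha_jJ_j(X_j-X_i)=\sum_{i<j}\alpha_i\alpha_j\,(J_j-J_i)(X_j-X_i). \tag{A2}$$
The arguments of $\mathcal T'$ in $J_j$ and $J_i$ differ by $t(X_j-X_i)$, so $\|J_j-J_i\|\le\frac{c_2}{2}\|X_j-X_i\|$.

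*Contraction.* By Assumption 2,
$$\|r_j-r_i\|\ge\|X_j-X_i\|-\|\mathcal TX_j-\mathcal TX_i\|\ge(1-\gamma)\|X_j-X_i\|. \tag{A3}$$
Hence $\|D\|\le\frac{c_2}{2(1-\gamma)^2}\sum_{i<j}|\alpha_i\alpha_j|\,\|r_j-r_i\|^2$. With (A1) and (3), this proves (5).

To pass to (6), let $\varepsilon=\max_{1\le i\le m}\|r_i\|=\max_{1\le j\le m}\|e_{k-j}\|$ and $K=(M+\sqrt n)/\mu\ge1$. By (2), $\|\bar r\|\le\sqrt n\,\varepsilon$. The relation $\alpha_0r_0=\bar r-\sum_{i\ge1}\alpha_ir_i$ then gives $\|r_0\|\le K\varepsilon$. Thus $\|r_j-r_i\|\le2K\varepsilon$ for all $i,j$. Since $\sum_{i<j}|\alpha_i\alpha_j|\le M^2/2$, the last term of (5) is at most $C\varepsilon^2$. ∎

## B Proof: The Bound in Terms of Increments

**Proof of Theorem 1.** This is a condensed form of the expansion in [4, 5]. For any sequence $(y_j)$, telescoping gives
$$y_k-\sum_{l=0}^m\alpha_l\,y_{k-1-m+l}=\sum_{i=0}^m\tau_i\,(y_{k-i}-y_{k-i-1}).$$
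Let $A_i=\int_0^1\mathcal T'\big(Q^{(k-i-1)}+t\delta_{k-i}\big)\,dt$. Take first $y_j=Q^{(j)}$ and then $y_j=\mathcal TQ^{(j)}$. By (1), the results are
$$\beta\bar r=\sum_{i=0}^m\tau_i\delta_{k-i},\qquad e_k-(1-\beta)\bar r=\sum_{i=0}^m\tau_iA_i\delta_{k-i}.$$
Subtracting $A_0$ times the first equation from the second yields
$$e_k=\big[(1-\beta)I+\beta A_0\big]\bar r+\sum_{i=1}^m\tau_i(A_i-A_0)\delta_{k-i}.$$
Here $\|A_0\|\le c_1$. For $i\ge1$, the arguments of $\mathcal T'$ in $A_0$ and $A_i$ differ by $t\delta_k+\sum_{l=1}^{i-1}\delta_{k-l}+(1-t)\delta_{k-i}$. Therefore
$$\|A_i-A_0\|\le\frac{c_2}{2}\Big(\|\delta_k\|+\|\delta_{k-i}\|+2\sum_{l=1}^{i-1}\|\delta_{k-l}\|\Big).$$
Taking norms and using (3) gives (4). ∎

## C Proof: Depth One and MellowMax

**Proof of Proposition 1.** (a) We have $r_1-\bar r=\alpha_0(r_1-r_0)$ and $r_0-\bar r=\alpha_1(r_0-r_1)$, so
$$|\alpha_0\alpha_1|\,\|r_1-r_0\|^2=\|r_1-\bar r\|\,\|r_0-\bar r\|.$$
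For the least-squares weights, $\bar r$ is orthogonal to $r_1-r_0$, and hence to each $r_i-\bar r$. By Pythagoras, $\|r_i-\bar r\|\le\|r_i-\bar r\|_2\le\|r_i\|_2$.

(b) Take $n=1$, $0\le\lambda<\gamma$, $b=\gamma-\lambda$, and
$$\mathcal Tx=\lambda x+\frac{b^2}{c_2}\Big(1-\cos\frac{c_2x}{b}\Big).$$
Then $|\mathcal T'|\le\gamma$ and $|\mathcal T''|\le c_2$, while $\mathcal T(0)=0$, $\mathcal T'(0)=\lambda$ and $\mathcal T''(0)=c_2$.

Put $X_0=h$ and $X_1=h^2$, and let $h\downarrow0$. The least-squares weights are $\alpha_0=r_1/(r_1-r_0)\sim-h$ and $\alpha_1=1-\alpha_0$. They give $\bar r=0$, $\theta_k=0$ and $\bar X\to0$. By continuity of $\mathcal T''$ and $\mathcal T'$ at $0$,
$$J_1-J_0\sim\tfrac{c_2}{2}(X_1-X_0),\qquad r_1-r_0\sim(\lambda-1)(X_1-X_0).$$
The identities in (A1) and (A2) now give
$$|e_k|=|D|\sim\frac{c_2}{2(1-\lambda)^2}\,|\alpha_0\alpha_1|\,(r_1-r_0)^2\sim\frac{c_2}{2}h^3.$$
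Since $\lambda$ can be arbitrarily close to $\gamma$, the constant in (5) is optimal. The weights are bounded and $|e_{k-1}|^2\sim(1-\lambda)^2h^4$, so $|e_k|/|e_{k-1}|^2\to\infty$. This proves the second claim. ∎

**Proof of Assumptions 1 and 2 for MellowMax.** The function $mm_\omega$ is smooth, and its gradient at $x$ is the probability vector $\pi$ with $\pi_a\propto e^{\omega x_a}$. Thus
$$mm_\omega'(x)u=\mathbb E_\pi[u],\qquad mm_\omega''(x)(u,v)=\omega\operatorname{Cov}_\pi(u,v).$$
In absolute value, the first is at most $\|u\|$, and the second is at most $\omega\|u\|\|v\|$ by Cauchy–Schwarz. Averaging over $s'$ and multiplying by $\gamma$ gives $c_1=\gamma$ and $c_2=\gamma\omega$. The bound $c_1=\gamma$ implies Assumption 2. ∎
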